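\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\mh}{\hat{\mathbf{m}}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\cR}{\mathcal{R}_{n,l}}
\newcommand{\dad}{d_{\mathrm{ad}}}
\newcommand{\dna}{d_{\mathrm{na}}}

\begin{document}

\title{Eigenvalue Matrix Approximation with Side Information:\\ How Many Columns are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a matrix whose columns are the sorted eigenvalues of an $n\times n$ symmetric matrix moving along a path, as in the computation of chemical reaction rates. The side information is that the symmetric matrix is within $\epsilon$ of a bounded polynomial of degree $l$. Its eigenvalues may cross and cluster arbitrarily. We determine, up to logarithmic factors, the number of columns needed to recover every entry with error $\tau\ge3\epsilon$: it is $l\min\{n^2,1/\tau\}$. Below about $ln^2$ columns, no method improves substantially on copying the nearest sampled column. Above this threshold, an adaptive algorithm reaches the noise level, whereas nonadaptive sampling needs order $l/\epsilon$ columns. A version based on semidefinite programming uses $n$ times more columns. The main tool is a new Bernstein inequality for the difference of two sorted spectra, which requires no spectral gap.
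\end{abstract}

\section{Introduction}\label{sec:intro}

Chae, Narayanamurthy, Bac, Mallikarjun Sharada and Mitra \cite{chae} asked when a matrix can be approximated from a few full columns and polynomial side information. In their application each column lists the eigenvalues of a Hessian at one point of a reaction path, and each column is expensive. They assume that the rows of this matrix are nearly polynomial, and give an error bound under incoherence and singular value gap conditions. This model breaks down where eigenvalues meet. Sorted eigenvalues then have corners, even if the Hessian is exactly linear in the path coordinate.

Two other lines of work address crossings. The first fits the coefficients of the characteristic polynomial, which remain smooth \cite{opalka,gutleb}. Root finding then amplifies a coefficient error $\epsilon$ to $\epsilon^{1/j}$ at a crossing of multiplicity $j$ \cite[Sec.~4]{gutleb}. The second refines a mesh near suspected crossings \cite{wangli,pradovera}. For band functions of two parameters, Wang and Li \cite{wangli} prove exponential convergence when there are finitely many singular points, and first order convergence otherwise. To our knowledge, no earlier result bounds the number of samples needed to reach the noise level uniformly over all crossing patterns, or gives a corresponding lower bound.

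We place the polynomial side information on the Hessian itself and determine the column complexity. Our contributions are the following.
\begin{enumerate}
\item We give a deterministic adaptive algorithm that recovers every entry to within $3\epsilon$ from $O(ln^2\ln^2(2n)\ln(1/\epsilon))$ columns. No gap, rank or incoherence condition is used. The factor $3$ can be replaced by any constant larger than $2$, and no deterministic algorithm attains a factor below $2$.
\item We prove a lower bound for randomized adaptive algorithms that matches up to logarithms, jointly in the matrix size, the degree and the accuracy.
\item We show that for $n\ge20$, nonadaptive sampling needs $\Theta(l/\epsilon)$ columns for error $3\epsilon$. Adaptivity therefore gives an exponential saving in the dependence on the noise.
\item We prove a Bernstein inequality for sorted spectra. If two polynomial families have uniformly close spectra, then the derivative of the difference is bounded by a density that can be computed from just one of them.
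\end{enumerate}

Section~\ref{sec:motiv} describes the application, and Section~\ref{sec:form} gives the model and the algorithm. Section~\ref{sec:main} states and discusses the results. Full proofs are in the Appendix.

We write $\|\cdot\|$ for the spectral norm, $\ii$ for the imaginary unit and $T_l$ for the Chebyshev polynomial of degree $l$. The vector $\lam(\mathbf{A})$ lists the eigenvalues of a symmetric matrix $\mathbf{A}$ in increasing order. For a vector, $\|\cdot\|_\infty$ is the largest absolute entry. For a vector function on $[-1,1]$ it is the supremum of that quantity. Zeros are counted with multiplicity, and $c,C$ denote positive numerical constants.

\section{Motivating Application}\label{sec:motiv}

Variational transition state theory requires the vibrational frequencies of a reacting system along a minimum energy path. Their squares are the eigenvalues of a projected Hessian $\bH(s)$, where $s$ is the reaction coordinate. The matrix of interest in \cite{chae} is
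\[
\bM=\big[\lam(\bH(s_1)),\dots,\lam(\bH(s_m))\big]\in\mathbb{R}^{n\times m}.
\]
A column costs one electronic structure calculation, which can be run at any chosen $s$ and has limited accuracy.

The difficulty is already visible for two coupled modes:
\begin{equation}\label{eq:two}
\bH(s)=\begin{bmatrix}s-\sigma&g\\ g&\sigma-s\end{bmatrix},
\qquad \text{with eigenvalues }\ \pm\sqrt{(s-\sigma)^2+g^2}.
\end{equation}
When $g=0$ the rows are $\pm|s-\sigma|$, and polynomials of degree $l$ approximate them only to order $1/l$. A coupling $g>0$ changes the column at $\sigma$ by $g$, but changes the column at distance $t$ by at most $g^2/(2t)$. A coupling a few times larger than the noise $\epsilon$ can thus be seen only within distance $O(\epsilon)$ of $\sigma$.

With $n$ modes there may be order $ln^2$ crossings. They may also lie inside clusters whose members the noise makes indistinguishable. An algorithm has to examine all the relevant ones without being able to list them.

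\section{Problem Formulation and Algorithm}\label{sec:form}

\subsection{Problem setting}

Fix integers $n,l\ge1$ and $\epsilon>0$. A real symmetric $n\times n$ matrix polynomial $\bP$ is \emph{admissible} if it has degree at most $l$ and $\|\bP(s)\|\le1$ on $[-1,1]$. We assume
\begin{equation}\label{eq:model}
\bH(s)=\bP(s)+\bE(s),\qquad \|\bE(s)\|\le\epsilon,\qquad s\in[-1,1],
\end{equation}
where $\bP$ is admissible and unknown. The symmetric perturbation $\bE$ is otherwise arbitrary, so it covers both model error and numerical error. Sorted columns whose rows are entrywise close to polynomials, as in \cite{chae}, correspond to diagonal $\bP$ and $\bE$.

The \emph{column} at $s$ is $\m(s)=\lam(\bH(s))$. An algorithm knows $n,l,\epsilon$, requests at most $d$ columns, and returns a function $\mh$. Its error is $\|\m-\mh\|_\infty$, which bounds the entrywise error in $\bM$ on every grid. It is \emph{nonadaptive} if the requested points do not depend on the answers.

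Let $\dad(\tau)$ be the least $d$ for which some randomized adaptive algorithm has error at most $\tau$ with probability at least $2/3$ on every input \eqref{eq:model}. Define $\dna(\tau)$ in the same way for nonadaptive algorithms.

\begin{definition}[Real-rooted models]
The class $\cR$ consists of the real polynomials
\[
q(s,z)=z^n+a_1(s)z^{n-1}+\dots+a_n(s),\qquad \deg a_j\le jl,
\]
such that $q(s,\cdot)$ has only real roots for every $s\in[-1,1]$. We write $\lam_q(s)$ for the vector of these roots in increasing order.
\end{definition}

The polynomial $p(s,z)=\det(z\bI-\bP(s))$ belongs to $\cR$. Weyl's inequality and the classical Bernstein inequality, applied to the quadratic forms of $\bP(\cos\theta)$, give
\begin{equation}\label{eq:basic}
\|\m-\lam_p\|_\infty\le\epsilon,\qquad
\|\lam_p(\cos\theta)-\lam_p(\cos\theta')\|_\infty\le l\,|\theta-\theta'|.
\end{equation}

\subsection{Real-Rooted Matrix Approximation Algorithm}

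Our algorithm, Real-Rooted Matrix Approximation (RRMA), repeats three steps. It fits a model $q\in\cR$ to the current estimate, samples columns according to a density computed from $q$, and corrects $\lam_q$ by the observed residuals.

To define the density, let $q\in\cR$ and $y>0$. For complex $\zeta\ne0$ put $s=(\zeta+\zeta^{-1})/2$, let $\lambda_1,\dots,\lambda_n$ be the roots of $q(s,\cdot)$, and set
\begin{equation}\label{eq:R}
R_{q,y}(\zeta)=\zeta^{2ln^2}\prod_{j,k=1}^n\big((\lambda_j-\lambda_k)^2+y^2\big).
\end{equation}
The product is symmetric in the roots, which are $O(|s|^l)$ as $s\to\infty$. Hence $R_{q,y}$ is a real polynomial in $\zeta$. On the unit circle it equals $\zeta^{2ln^2}$ times a positive function, so it has exactly $2ln^2$ zeros in the open unit disc $\mathbb{D}$.

Given $\eta>0$, let
\begin{equation}\label{eq:heights}
B=\lceil\log_2(2n)\rceil,\qquad y_b=2^{b+9}\eta,\qquad
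\tilde y_b=\sqrt{y_b^2+12\eta y_b}\qquad(1\le b\le B).
\end{equation}
The sampling density is
\begin{equation}\label{eq:omega}
\omega_{q,\eta}(\theta)=\sum_{b=1}^B\ \sum_{a\in\mathbb{D}:\,R_{q,\tilde y_b}(a)=0}\frac{1-|a|^2}{|e^{\ii\theta}-a|^2}.
\end{equation}
It is an even function and a sum of $2ln^2B$ Poisson kernels, so $\int_0^\pi\omega_{q,\eta}=2\pi ln^2B$. Put
\[
C_0=6144,\qquad \kappa=2\pi C_0\,ln^2B^2.
\]

A \emph{fit with loss $K$} is a procedure that receives $\mh$ and $\delta\le1$ with $\|\mh-\lam_p\|_\infty\le\delta$, and returns $q\in\cR$ with $\|\lam_q-\lam_p\|_\infty\le K\delta$. The \emph{exact fit} returns any $q\in\cR$ with $\|\lam_q-\mh\|_\infty\le\delta$. Such a $q$ exists because $p$ is one, and the loss is $K=2$. Lemma~\ref{lem:fit} gives a \emph{convex fit} with loss $K=11n$.

\begin{algorithm}[ht]
\caption{Real-Rooted Matrix Approximation}\label{alg}
\begin{algorithmic}[1]
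\State \textbf{Input:} $n,l,\epsilon$, a target error $\tau>2\epsilon$, and a fit with loss $K$.
\State \textbf{Initialization:} $\mh\equiv0$ and $\delta=1$.
\State \textbf{Model fitting:} apply the fit to $(\mh,\delta)$ to obtain $q$.
\State Set $\gamma=\delta/4$ if $\delta>2\tau$, and $\gamma=\tau-2\epsilon$ otherwise.
\State \textbf{Column selection:} split $[0,\pi]$ into $\lceil\kappa K\delta/\gamma\rceil$ intervals $I$ of equal $\omega_{q,K\delta}$-mass. Request one column $\m(s_I)$ with $s_I\in\cos I$ for each.
\State \textbf{Correction:} for $s\in\cos I$, set $\mh(s)=\lam_q(s)+\m(s_I)-\lam_q(s_I)$.
\State If $\delta>2\tau$, halve $\delta$ and return to line 3.
\State \textbf{Output:} $\mh$.
\end{algorithmic}
\end{algorithm}

\section{Main Result and Proof Sketch}\label{sec:main}

\subsection{Main Result}

\begin{theorem}[Column complexity]\label{thm:main}
Let $3\epsilon\le\tau\le1/3$ and $L=\ln(\tau/\epsilon)$. For all $n,l\ge1$,
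\begin{equation}\label{eq:main}
\frac{c\,l}{L^3}\min\Big\{n^2,\frac1\tau\Big\}\ \le\ \dad(\tau)\ \le\
C\,l\min\Big\{n^2\ln^2(2n)\ln\frac1\tau,\ \frac1\tau\Big\}.
\end{equation}
If $n\ge18L$, then also
\begin{equation}\label{eq:na}
\frac{c\,l}{L^3\tau}\ \le\ \dna(\tau)\ \le\ \frac{C\,l}{\tau}.
\end{equation}
Both upper bounds are attained by deterministic algorithms.
\end{theorem}

When $\tau$ is a fixed multiple of $\epsilon$, the lower bounds contain no logarithm. The adaptive upper bound comes from the following guarantee.

\begin{theorem}[Guarantee for RRMA]\label{thm:alg}
Let $2\epsilon<\tau\le1/2$. With a fit of loss $K\ge1$, Algorithm~\ref{alg} returns $\mh$ with $\|\m-\mh\|_\infty\le\tau$. It uses at most $1+\log_2(1/\tau)$ rounds and
\[
d\le CK\,ln^2\ln^2(2n)\Big(\ln\frac1\tau+\frac{\tau}{\tau-2\epsilon}\Big)
\]
columns.
\end{theorem}

Smoothness can take the place of polynomial side information.

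\begin{corollary}[Smooth Hessians]\label{cor:smooth}
Let $k\ge1$, and let $\bH$ be a $C^k$ symmetric family with $\|\bH(s)\|\le1$ and $\|\bH^{(k)}(s)\|\le1$ on $[-1,1]$. For every $0<\tau\le1$, error $\tau$ is attained with $C_k\,n^2\ln^2(2n)\,\tau^{-1/k}$ adaptively chosen columns, where $C_k$ depends only on $k$.
\end{corollary}

The order $\tau^{-1/k}$ is the classical optimum for one scalar $C^k$ function, although the rows here are in general only Lipschitz.

\subsection{Discussion}

\noindent\textbf{Interpreting the threshold.}
Copying the nearest of $d$ columns at equally spaced angles has error at most $2\epsilon+\pi l/(2d)$. By \eqref{eq:main}, an algorithm with $d<c\,ln^2/L^3$ can guarantee error $\tau$ only if $\tau\ge c\,l/(L^3d)$. In this range the side information is worth little more than a Lipschitz bound. Past the threshold, every $O(ln^2\ln^2(2n))$ further columns halve the error until it reaches the noise level.

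The threshold is not a count of unknowns. If $\epsilon=0$, any $ln+1$ distinct columns determine $p$ by interpolation. If the matrices $\bH(s)$ are themselves available in a common frame, $O(l)$ of them give error $O(\epsilon)$ by polynomial fitting. The factor $n^2$ is the cost of stable recovery from eigenvalues alone.

\smallskip
\noindent\textbf{Interpreting the error.}
The noise is not amplified by any function of $n$, of the gaps or of the multiplicities. The limit $2\epsilon$ in Theorem~\ref{thm:alg} is sharp for deterministic algorithms. Indeed, if all requested columns vanish, then both $\bP=\epsilon\bI$ and $\bP=-\epsilon\bI$ are possible, so an unrequested column can have entries $2\epsilon$ or $-2\epsilon$.

\smallskip
\noindent\textbf{Comparison with earlier methods.}
If the rows of $\bM$ are themselves nearly polynomial, regression as in \cite{chae} needs fewer columns than RRMA. Its model error, however, is of order $1/l$ on example \eqref{eq:two} with $g=0$. Fitting symmetric functions \cite{opalka,gutleb} removes this model error but is sensitive to noise. The bound \eqref{eq:na} shows that, for points fixed in advance, no change of basis or root finder cures the sensitivity.

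A low-rank output is also available. If $\hat\bM$ is the restriction of $\mh$ to the grid and $\hat\bM_j$ is its rank-$j$ truncation, Weyl's inequality gives $\|\bM-\hat\bM_j\|\le\sigma_{j+1}(\bM)+2\tau\sqrt{nm}$.

\smallskip
\noindent\textbf{Time complexity of RRMA.}
The exact fit is a nonconvex semialgebraic feasibility problem, and we do not claim that it can be solved in polynomial time. The convex fit is a semidefinite program of size polynomial in $n,l,1/\tau$. It gives error $3\epsilon$ from $O(ln^3\ln^2(2n)\ln(1/\epsilon))$ columns. The other steps involve only resultants, univariate root finding and inversion of a monotone function. We have not analyzed bit complexity or optimized the constants, and we report no experiments.

\subsection{Proof Sketch and Key Lemmas}

Kane, Karmalkar and Price \cite{kkp} analyze robust scalar polynomial regression by repeatedly estimating the residual on a Chebyshev partition. RRMA follows this pattern. Here, however, the residual $\lam_p-\lam_q$ has corners and narrow peaks that depend on the unknown $p$. The next theorem says that the known model $q$ determines where they can occur.

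\begin{theorem}[Bernstein inequality for sorted spectra]\label{thm:bern}
Let $p,q\in\cR$ and $\eta>0$ satisfy $\|\lam_p-\lam_q\|_\infty\le\eta$. Then, for all but finitely many $\theta\in[0,\pi]$,
\[
\Big\|\frac{d}{d\theta}\big(\lam_p-\lam_q\big)(\cos\theta)\Big\|_\infty\le C_0B\,\eta\,\omega_{q,\eta}(\theta).
\]
The right side does not depend on $p$, and its integral over $[0,\pi]$ is $\kappa\eta=O(ln^2\ln^2(2n)\,\eta)$.
\end{theorem}

The closest results we know concern roots of hyperbolic polynomials. Bronshtein's theorem bounds their derivatives (see \cite{prsurvey}), and Parusi\'nski and Rainer \cite{prcont} prove that sorted roots depend continuously on smooth coefficients in Sobolev norms. Theorem~\ref{thm:bern} gives, for polynomial coefficients, a bound that is linear in the distance between the roots. Our use of Green's functions follows the Bernstein inequalities for rational functions of Borwein and Erd\'elyi \cite{be} and of Kalmykov, Nagy and Totik \cite{knt}.

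The proof evaluates $p$ on the Riemann surface of $q$, at imaginary distance $y$ from a root of $q$. A fast relative motion of roots forces this function to have zeros close to the real locus (Lemma~\ref{lem:vel}). A maximum principle compares these zeros with zeros that depend only on $q$ (Lemmas~\ref{lem:compare} and \ref{lem:weight}). Inside a cluster, the comparison requires $y$ to grow with the size of the cluster. We recover this loss by averaging over the members of the cluster.

The convex fit spreads the roots apart with a heat flow. After that, real-rootedness can be enforced by sign conditions that are linear in $q$.

\begin{lemma}[Convex fit]\label{lem:fit}
There is a fit with loss $K=11n$ that solves one semidefinite feasibility problem of size polynomial in $n$, $l$ and $1/\delta$.
\end{lemma}

For the lower bounds, we let bundles of $r$ moving eigenvalues pass through bundles of $r$ stationary ones. Any one encounter can be altered so that the effect outside a short window is exponentially small in $r$. For $3\epsilon\le\tau$, put
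\begin{equation}\label{eq:lbpar}
r=\lceil\log_2(100\tau/\epsilon)\rceil,\qquad y=50r\tau,\qquad \Delta=4y,\qquad u(s)=T_l(s)/4,
\end{equation}
and for $\sigma\in[-1,1]$ define the window
\[
W_\sigma=\{s\in[-1,1]:\ |s-\sigma|<4/l,\ \ |u(s)-u(\sigma)|<\Delta/2\}.
\]

\begin{lemma}[Hidden crossings]\label{lem:needle}
Let $\mathcal{A},\mathcal{B}$ be nonempty finite sets of nonnegative integer multiples of $\Delta$. Suppose that
\[
\max\mathcal{A}+\max\mathcal{B}\le1/8,\qquad
n':=r(|\mathcal{A}|+|\mathcal{B}|)\le\min\{n,1/(4y)\}.
\]
Then there is an admissible $\bP_0$ with the following property. For each $\sigma\in[-1,1]$ with $u(\sigma)\in\mathcal{A}+\mathcal{B}$, there is an admissible $\bP_\sigma$ such that $\|\lam(\bP_\sigma(s))-\lam(\bP_0(s))\|_\infty$ is at most $\epsilon$ on $[-1,1]\setminus W_\sigma$ and exceeds $2\tau$ at $s=\sigma$.
\end{lemma}

An algorithm must visit a constant fraction of any disjoint family of such windows. Counting them gives the lower bounds.

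\section{Conclusions}

With polynomial side information on a symmetric matrix, the column complexity of its eigenvalue matrix is $l\min\{n^2,1/\tau\}$ up to logarithms. Crossings do not prevent recovery at the noise level, but a number of columns logarithmic in the accuracy is possible only with adaptive sampling. Three questions remain open: the exact logarithmic factors, whether an efficient algorithm attains the order $ln^2$, and the sharp dependence on $n$ for several parameters.

\appendix

We use two published theorems in addition to textbook facts.

\begin{theorem}[Rellich; see \cite{prsurvey}]\label{thm:rellich}
If a monic polynomial has coefficients that are real analytic in one real parameter, and has only real roots for all parameter values, then its roots can be labeled locally by real analytic functions.
\end{theorem}

\begin{theorem}[{Hanselka \cite[Theorem 1]{hanselka}}]\label{thm:hanselka}
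Let $f\in\mathbb{R}[s,z]$ be monic in $z$, and suppose that $f(s,\cdot)$ has only real roots for every $s\in\mathbb{R}$. Then $f(s,z)=\det(z\bI-\bP(s))$ for some real symmetric matrix polynomial $\bP$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:bern}}

Write $\lambda_k(\theta)$ and $\mu_k(\theta)$ for the sorted roots of $q(\cos\theta,\cdot)$ and $p(\cos\theta,\cdot)$. They are continuous and, by Theorem~\ref{thm:rellich}, piecewise analytic. Outside a finite set of angles they agree locally with analytic branches. Primes denote derivatives in $\theta$ at such angles.

\smallskip
\noindent\textbf{The surface.}
Factor $q((\zeta+\zeta^{-1})/2,z)$ into irreducible polynomials over $\mathbb{C}(\zeta)$. Let $X$ be the disjoint union of the compact Riemann surfaces of the factors, repeated according to multiplicity. It carries meromorphic functions $\zeta$ and $\lambda$. The map $\zeta$ has degree $n$, and the values of $\lambda$ on a fiber are the roots of $q$.

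Put $X^+=\{|\zeta|<1\}$ and $\Gamma=\{|\zeta|=1\}$. By Theorem~\ref{thm:rellich}, $\zeta$ is unramified on $\Gamma$. Each component of $X^+$ is therefore a finite bordered surface with nonempty analytic boundary. Near $\Gamma$ we use the coordinate $\zeta=e^{\ii(\theta+\ii t)}$, and $\partial_t$ denotes the inward derivative at $t=0$.

Let $g(x,a)\ge0$ be the Green's function of $X^+$, taken to be zero when $x$ and $a$ lie in different components. By reflection it is smooth up to $\Gamma$. Call a function $F$ \emph{regular} if it is holomorphic near $X^+\cup\Gamma$ and has no zero on $\Gamma$. For regular $F$ define
\[
g_F=\sum_{a\in X^+:\,F(a)=0}g(\cdot,a),\qquad Z_F=\partial_tg_F\ge0\quad\text{on }\Gamma.
\]
Then $h_F=\ln|F|+g_F$ is harmonic on $X^+$ and equals $\ln|F|$ on $\Gamma$. Also $Z_{FG}=Z_F+Z_G$.

For $y>0$ and $s=(\zeta+\zeta^{-1})/2$, let
\[
F_{p,y}=\zeta^{2ln}\,p(s,\lambda+\ii y)\,p(s,\lambda-\ii y)
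=\zeta^{2ln}\prod_{k=1}^n\big((\lambda-\mu_k)^2+y^2\big),
\]
where the $\mu_k$ now denote the complex roots of $p(s,\cdot)$. All roots of $p$ and $q$ are $O(|\zeta|^{-l})$ on $X^+$, so $F_{p,y}$ is regular. Define $F_{q,y}$ in the same way.

The product of $F_{q,y}$ over a fiber is $R_{q,y}$. The sum of $h_{F_{q,y}}$ over a fiber is bounded and harmonic off the branch values, hence harmonic on $\mathbb{D}$. The fiber sum of $g_{F_{q,y}}$ thus has the singularities of $-\ln|R_{q,y}|$ and vanishes on the circle. It is therefore the Green potential in $\mathbb{D}$ of the zeros of $R_{q,y}$. Let $x_1,\dots,x_n$ be the points over $e^{\ii\theta}$, labeled so that $\lambda(x_j)=\lambda_j(\theta)$. Taking normal derivatives gives
\begin{equation}\label{eq:push}
\sum_{j=1}^n\sum_{b=1}^B Z_{F_{q,\tilde y_b}}(x_j)=\omega_{q,\eta}(\theta).
\end{equation}

\begin{lemma}\label{lem:vel}
For every $j$ and every $y>0$,
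\[
\sum_{k=1}^n\frac{2y\,|\lambda_j'-\mu_k'|}{(\lambda_j-\mu_k)^2+y^2}\le Z_{F_{p,y}}(x_j).
\]
\end{lemma}

\begin{proof}
Put $F=F_{p,y}$ and $w_k=\lambda-\mu_k$, and consider
\[
v=\sum_{k=1}^n\left|\,\ln\Big|\frac{w_k-\ii y}{w_k+\ii y}\Big|\,\right|.
\]
This does not depend on the labeling of the $\mu_k$. Off a finite subset of $X^+$ it is locally a sum of absolute values of harmonic functions, so it is subharmonic. It tends to zero at $\Gamma$. Since $|w_k|+y=O(|\zeta|^{-l})$,
\[
v\le\sum_k\ln\frac{(|w_k|+y)^2}{|w_k^2+y^2|}\le-\ln|F|+O(1)=g_F+O(1).
\]
Thus $v-g_F$ is subharmonic off a finite set, bounded above, and zero on $\Gamma$. The finite set is removable, so $v\le g_F$ by the maximum principle.

Near $x_j$ we have $w_k(\theta+\ii t)=w_k(\theta)+\ii t\,w_k'(\theta)+O(t^2)$, with $w_k(\theta)$ and $w_k'(\theta)$ real. The $k$th term of $v$ is therefore $2yt|w_k'|/(w_k^2+y^2)+O(t^2)$. Divide by $t$ and let $t\downarrow0$.
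\end{proof}

\begin{lemma}\label{lem:compare}
Let $F,G$ be regular, and suppose that $f=F/G$ is real with $0<f\le1$ on $\Gamma$. Then $fZ_F\le Z_G$ on $\Gamma$.
\end{lemma}

\begin{proof}
Fix $x\in\Gamma$ and $\Lambda>1$, and put $\alpha=f(x)/\Lambda\in(0,1)$. The function $F^*=\Lambda G-F$ is regular. The harmonic function
\[
h=\alpha h_F+(1-\alpha)h_{F^*}-h_G
\]
has boundary values $\alpha\ln f+(1-\alpha)\ln(\Lambda-f)$. As a function of $f\in(0,\Lambda)$, this expression is largest at $\alpha\Lambda=f(x)$. Hence $h$ attains its maximum at $x$, and $\partial_th(x)\le0$.

Both $f$ and $\Lambda-f$ are positive on $\Gamma$, so the Cauchy--Riemann equations give $\partial_t\ln|f|=\partial_t\ln|\Lambda-f|=0$. It follows that
\[
\alpha Z_F(x)+(1-\alpha)Z_{F^*}(x)\le Z_G(x).
\]
Drop the nonnegative second term and let $\Lambda\downarrow1$.
\end{proof}

\begin{lemma}\label{lem:weight}
Fix $\beta\in\{1,\dots,B\}$ and put $y=y_\beta$. Define
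\[
F=F_{p,y}\prod_{b=\beta+1}^BF_{q,y_b},\qquad G=e^{3/512}\prod_{b=\beta}^BF_{q,\tilde y_b}.
\]
Then $F/G$ is real on $\Gamma$, and at every point $x_j$ over every angle,
\[
\exp\Big(-\frac3{512}-51A_j\Big)\le\frac FG(x_j)\le1,
\qquad\text{where }A_j=\sum_{k=1}^n\frac{\eta}{|\lambda_j-\lambda_k+\ii y|}.
\]
\end{lemma}

\begin{proof}
The powers of $\zeta$ cancel. With $w_k=\lambda_j-\lambda_k$ we obtain $F/G=e^{-3/512}\prod_kU_k/V_k$, where
\[
U_k=\frac{(\lambda_j-\mu_k)^2+y^2}{w_k^2+y^2},\qquad
V_k=\prod_{b=\beta}^B\Big(1+\frac{12\eta y_b}{w_k^2+y_b^2}\Big).
\]
Fix $k$ and put $\rho=|w_k+\ii y|\ge1024\eta$. Since $|\mu_k-\lambda_k|\le\eta$,
\[
e^{-3\eta/\rho}\le(1-\eta/\rho)^2\le U_k\le(1+\eta/\rho)^2\le1+3\eta/\rho.
\]

If $\rho\le y_B$, choose $b\ge\beta$ with $\rho\le y_b<2\rho$. Then $y_b/(w_k^2+y_b^2)\ge1/(4\rho)$, so $V_k\ge1+3\eta/\rho\ge U_k$. If $\rho>y_B$, then $\rho>512n\eta$ and $U_k/V_k\le e^{3/(512n)}$. Multiplying over $k$ proves the upper bound.

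For the lower bound, $w_k^2+y_b^2\ge\max\{\rho^2,y_b^2\}$ for $b\ge\beta$. Hence
\[
\ln V_k\le12\eta\Big(\sum_{y_b\le\rho}\frac{y_b}{\rho^2}+\sum_{y_b>\rho}\frac1{y_b}\Big)\le\frac{48\eta}{\rho},
\]
and $U_k/V_k\ge e^{-51\eta/\rho}$.
\end{proof}

\noindent\textbf{Choice of scale.}
Fix a nonexceptional angle $\theta$ and an index $i$. Let $N_b$ be the number of $k$ with $|\lambda_k-\lambda_i|\le y_b$, and put $\alpha_b=2^{-b}N_b$. Let $\beta$ be the largest $b\le B$ with $\alpha_b\ge1/(2B)$. It exists because $\alpha_1\ge1/2$.

By the choice of $\beta$, we have $\sum_{b>\beta}\alpha_b\le1/2$. Moreover $\alpha_\beta\le1$. This follows from $\alpha_\beta\le2\alpha_{\beta+1}$ if $\beta<B$, and from $2^B\ge2n$ if $\beta=B$. Put $y=y_\beta$. Grouping the roots by their distance from $\lambda_i$ gives
\[
\sum_{k=1}^n\frac{512\eta}{|\lambda_i-\lambda_k+\ii y|}\le\alpha_\beta+2\sum_{b>\beta}\alpha_b+\frac n{2^B}\le3.
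\]

Let $j$ be one of the $N_\beta$ indices with $|\lambda_j-\lambda_i|\le y$. For every $k$ we have $|\lambda_i-\lambda_k+\ii y|\le2|\lambda_j-\lambda_k+\ii y|$, so $A_j\le6/512$. Lemma~\ref{lem:weight} gives $(F/G)(x_j)\ge e^{-309/512}>1/2$. By Lemma~\ref{lem:compare},
\[
Z_{F_{p,y}}(x_j)\le Z_F(x_j)\le2Z_G(x_j).
\]
Since $(\lambda_j-\mu_i)^2\le(y+\eta)^2\le2y^2$, the term $k=i$ in Lemma~\ref{lem:vel} yields $|\lambda_j'-\mu_i'|\le3yZ_G(x_j)$. The same argument applies with $q$ in place of $p$, and neither $\beta$ nor $G$ changes. It gives $|\lambda_j'-\lambda_i'|\le3yZ_G(x_j)$. Therefore
\[
|\mu_i'-\lambda_i'|\le6y\,Z_G(x_j).
\]

Average this over the $N_\beta$ choices of $j$ and use \eqref{eq:push}:
\[
|\mu_i'-\lambda_i'|\le\frac{6y}{N_\beta}\,\omega_{q,\eta}(\theta)
=\frac{6\cdot512\,\eta}{\alpha_\beta}\,\omega_{q,\eta}(\theta)
\le6144\,B\,\eta\,\omega_{q,\eta}(\theta).
\]
This proves Theorem~\ref{thm:bern}. \qed

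\subsection{Proof of Lemma~\ref{lem:fit}}

Let $\mathcal{T}_t=\exp(-\frac t2\partial_z^2)$, which acts on polynomials by a finite sum. The motion of roots under this flow is classical; see \cite{csv}. We prove the estimates that we need.

\begin{lemma}\label{lem:heat}
For a sorted vector $v\in\mathbb{R}^n$ and $t>0$, the polynomial $\mathcal{T}_t\prod_k(z-v_k)$ has real roots. Its sorted root vector $x(t;v)$ has the following properties:
\begin{enumerate}
\item[(a)] consecutive entries differ by at least $\sqrt{8t/n}$;
\item[(b)] $\|x(t;v)-x(t;\tilde v)\|_\infty\le\|v-\tilde v\|_\infty$ for sorted $\tilde v$;
\item[(c)] $\|x(t;v)-v\|_\infty\le2\sqrt{nt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity of roots, it suffices to treat vectors with distinct entries. While the roots are simple, they remain real and satisfy $\dot x_i=\sum_{k\ne i}(x_i-x_k)^{-1}$. If $D=x_{i+1}-x_i$ is a smallest gap, then
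\[
\dot D=\frac2D-\sum_{k\ne i,i+1}\frac{D}{(x_{i+1}-x_k)(x_i-x_k)}
\ge\frac1D\Big(2-\sum_{a=1}^{i-1}\frac1{a(a+1)}-\sum_{a=1}^{n-i-1}\frac1{a(a+1)}\Big).
\]
The bracket equals $1/i+1/(n-i)\ge4/n$. So the roots never collide, and the squared smallest gap grows at rate at least $8/n$. This proves reality and (a).

Let $\tilde x=x(t;\tilde v)$, and let $i$ maximize $x_i-\tilde x_i$. For $k\ne i$ we have $x_i-x_k\ge\tilde x_i-\tilde x_k$, and the two sides have the same sign. Hence $\dot x_i\le\dot{\tilde x}_i$, so $\max_i(x_i-\tilde x_i)$ is nonincreasing. This proves (b), and shows that $x(t;v)$ is entrywise nondecreasing in $v$.

For (c), replace the first $i$ entries of $v$ by $v_i$ and the others by a large number $R$. Up to a constant factor the polynomial becomes $(z-v_i)^i(1-z/R)^{n-i}$. As $R\to\infty$, $i$ roots of its image converge to the roots of
\[
\mathcal{T}_t(z-v_i)^i=t^{i/2}\,\mathrm{He}_i\big((z-v_i)/\sqrt t\big).
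\]
The zeros of the Hermite polynomial $\mathrm{He}_i$ are at most $2\sqrt i$. By monotonicity, $x_i(t;v)\le v_i+2\sqrt{it}$. Reflection gives the lower bound.
\end{proof}

Suppose now that $\|\mh-\lam_p\|_\infty\le\delta$. Split $[0,\pi]$ into $\lceil\pi l/\delta\rceil$ equal intervals $I$. Let $v^I$ be the sorted value of $\mh$ at one point of $\cos I$. Sorting does not increase the distance to a sorted vector, so \eqref{eq:basic} gives $\|v^I-\lam_p(s)\|_\infty\le2\delta$ on $\cos I$.

Put $t=8n\delta^2$ and $x^I=x(t;v^I)$. We seek a real monic $q$, with the degree bounds of $\cR$, such that
\begin{equation}\label{eq:sdp}
(-1)^{n-i}q(s,x^I_i-3\delta)\le0\le(-1)^{n-i}q(s,x^I_i+3\delta)
\end{equation}
for all $I$, all $i$ and all $s\in\cos I$. Each condition asks that a univariate polynomial of degree at most $ln$, with coefficients affine in the unknowns, be nonnegative on an interval. By the Markov--Luk\'acs theorem this is a semidefinite constraint.

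The polynomial $\mathcal{T}_tp$ obeys the degree bounds. By Lemma~\ref{lem:heat}, its roots on $\cos I$ are within $2\delta$ of the entries of $x^I$, which are at least $8\delta$ apart. So it satisfies \eqref{eq:sdp} strictly, and the program is feasible.

Any feasible $q$ has a root in each of the $n$ disjoint intervals $[x_i^I-3\delta,x_i^I+3\delta]$. Hence $q\in\cR$, and
\[
\|\lam_q-\lam_p\|_\infty\le3\delta+2\sqrt{nt}+2\delta\le11n\delta.
\]
This proves Lemma~\ref{lem:fit}. \qed

\subsection{Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:smooth}}

We show by induction that $\|\mh-\lam_p\|_\infty\le\delta$ at the start of each round. This holds initially because $\|\bP(s)\|\le1$.

Given this bound, the fit returns $q$ with $\|\lam_q-\lam_p\|_\infty\le K\delta$. Apply Theorem~\ref{thm:bern} with $\eta=K\delta$. On each interval of line 5, every entry of $\lam_p-\lam_q$ varies by at most $\gamma$. Together with \eqref{eq:basic}, this shows that after line 6,
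\begin{equation}\label{eq:round}
\|\mh-\lam_p\|_\infty\le\epsilon+\gamma,\qquad \|\mh-\m\|_\infty\le2\epsilon+\gamma.
\end{equation}
If $\delta>2\tau$, then $\epsilon<\delta/4$ and the first bound is at most $\delta/2$, which completes the induction. In the last round the second bound equals $\tau$.

There are at most $\log_2(1/\tau)$ rounds before the last, and each uses $\lceil4K\kappa\rceil$ columns. The last uses at most $\lceil2K\kappa\tau/(\tau-2\epsilon)\rceil$. This proves Theorem~\ref{thm:alg}.

For the corollary we let the degree grow from round to round. Suppose that $\|\mh-\m\|_\infty\le\delta$, which holds for $\mh=0$ and $\delta=1$. Jackson's theorem gives a symmetric polynomial $\bP$ of degree $l=O_k(\delta^{-1/k})$ with $\|\bH-\bP\|\le\delta/8$ on $[-1,1]$. The constant is independent of $n$, because the approximation is given by a linear operator and can be tested on quadratic forms.

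Then $\|\mh-\lam_p\|_\infty\le2\delta$, and the exact fit yields $q$ with $\|\lam_q-\lam_p\|_\infty\le4\delta$. Neither this fit nor Theorem~\ref{thm:bern} needs a bound on $\|\bP\|$. Sampling on $\lceil16\kappa\rceil$ intervals of equal $\omega_{q,4\delta}$-mass gives \eqref{eq:round} with $\epsilon=\delta/8$ and $\gamma=\delta/4$. The error is thus halved with $O_k(n^2\ln^2(2n)\,\delta^{-1/k})$ columns. Summing over dyadic $\delta>\tau$ proves Corollary~\ref{cor:smooth}. \qed

\subsection{Proof of Lemma~\ref{lem:needle}}

\noindent\textbf{Construction.}
We use the phase argument behind the Hermite--Biehler theorem. Put
\[
\mathcal{E}(s,z)=\prod_{a\in\mathcal{A}}(z-a+\ii y)^r\prod_{b\in\mathcal{B}}(z-u(s)+b+\ii y)^r.
\]
For real $s$ and $z$, let $\Phi$ be the sum of the arguments, taken in $(0,\pi)$, of its $n'$ linear factors $w+\ii y$. In this proof primes on $\Phi$ denote derivatives in $z$. The function $\Phi$ decreases strictly from $n'\pi$ to $0$, and
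\begin{equation}\label{eq:harnack}
|\Phi'|=\sum\frac{y}{w^2+y^2},\qquad |\Phi''|\le|\Phi'|/y.
\end{equation}

Fix $\sigma$ with $u(\sigma)=a+b$, where $a\in\mathcal{A}$ and $b\in\mathcal{B}$. Let $l_o$ be the odd one of $l$ and $l+1$, and set
\[
\phi(s)=\frac{\sin\big(l_o\arcsin((s-\sigma)/2)\big)}{l_o(s-\sigma)/2}.
\]
This is a polynomial of degree at most $l$, and
\begin{equation}\label{eq:phi}
\phi(\sigma)=1,\qquad |\phi(s)|\le\min\Big\{1,\frac2{l|s-\sigma|}\Big\}\quad\text{on }[-1,1].
\end{equation}
Put $w_1=z-a$ and $w_2=z-u(s)+b$. For a complex number $\xi$ with $|\xi|\le1$, define
\[
\chi=\frac{y^2\phi(s)}{(w_1+\ii y)(w_2+\ii y)},\qquad
p_\xi=\operatorname{Re}\Big(\mathcal{E}+\frac\xi2\,\mathcal{E}\chi^r\Big),
\]
where the real part is taken coefficientwise. The denominator of $\chi^r$ divides $\mathcal{E}$. So $p_\xi$ is a polynomial, monic of degree $n'$ in $z$, whose coefficient of $z^{n'-j}$ has degree at most $jl$. The polynomial $p_0$ does not depend on $\sigma$.

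\smallskip
\noindent\textbf{Admissibility.}
For real $s$ and $z$, we have $|w_1+\ii y||w_2+\ii y|\ge\max\{y^2,\,y|w_1-w_2|\}$. Hence
\begin{equation}\label{eq:chi}
|\chi|\le|\phi(s)|\min\Big\{1,\frac{y}{|u(s)-u(\sigma)|}\Big\}.
\end{equation}
Thus $|\chi|\le1$ for $|s|\le1$. For $|s|>1$, Chebyshev's extremal inequality gives $|\phi(s)|\le|T_l(s)|$, while $|u(s)-u(\sigma)|\ge|T_l(s)|/8$. So $|\chi|\le8y\le1$ there too.

For real $s$ and $z$,
\begin{equation}\label{eq:phase}
p_\xi=|\mathcal{E}|\Big(\cos\Phi+\tfrac12\operatorname{Re}\big(\xi e^{\ii\Phi}\chi^r\big)\Big).
\end{equation}
Consider the $n'$ disjoint intervals $\{z:|\Phi-\pi(i-\frac12)|\le\pi/3\}$, $1\le i\le n'$. At the two ends of each, $\cos\Phi$ takes the values $\pm\sqrt3/2$, so $p_\xi$ changes sign. Therefore $p_\xi(s,\cdot)$ has exactly one root $z_i^\xi$ in each interval, for every real $s$. In particular $\Phi(z_i^0)=\pi(i-\frac12)$.

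For $|s|\le1$, the zeros of $\mathcal{E}(s,\cdot)$ have real parts in $[-1/2,1/2]$. If $z\ge1$, then $\Phi\le2n'y\le1/2<\pi/6$. Similarly $\Phi>n'\pi-\pi/6$ if $z\le-1$. So all $z_i^\xi$ lie in $(-1,1)$.

By Theorem~\ref{thm:hanselka}, $p_\xi$ is the characteristic polynomial of a real symmetric matrix polynomial. The norm of this matrix is its largest absolute eigenvalue. The norm is therefore at most $1$ on $[-1,1]$, and it is $O(|s|^l)$ as $s\to\infty$, so the degree is at most $l$. The direct sum with $\bI_{n-n'}$ is admissible. We call it $\bP_0$ when $\xi=0$, and $\bP_\sigma$ for the value of $\xi$ chosen below. The distance between the two sorted spectra is $\max_i|z_i^\xi-z_i^0|$.

\smallskip
\noindent\textbf{Outside the window.}
Let $s\in[-1,1]\setminus W_\sigma$. By \eqref{eq:phi} and \eqref{eq:chi}, $|\chi|\le1/2$ for all real $z$. Also
\[
|\chi|\le\frac12\Big(\frac{y^2}{w_1^2+y^2}+\frac{y^2}{w_2^2+y^2}\Big)\le\frac y{2r}|\Phi'|.
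\]
At the root $z_i^\xi$, equation \eqref{eq:phase} then gives
\[
\frac2\pi\,\big|\Phi(z_i^\xi)-\Phi(z_i^0)\big|\le|\cos\Phi(z_i^\xi)|\le\frac12|\chi|^r\le2^{-r}\frac y{2r}\,|\Phi'(z_i^\xi)|.
\]
Put $D=|z_i^\xi-z_i^0|$. Integrating \eqref{eq:harnack} gives
\[
\big|\Phi(z_i^\xi)-\Phi(z_i^0)\big|\ge y\,|\Phi'(z_i^\xi)|\,(1-e^{-D/y}).
\]
Hence $1-e^{-D/y}\le2^{-r}/r\le1/2$, and so $D\le2^{1-r}y/r=100\tau\,2^{-r}\le\epsilon$.

\smallskip
\noindent\textbf{At the center.}
Let $s=\sigma$, so that $w_1=w_2=z-a$. The real parts of the zeros of $\mathcal{E}$ now lie in $\Delta\mathbb{Z}$, each with multiplicity at most $2r$. Bounding the lattice sum of a unimodal function by its maximum plus an integral gives
\begin{equation}\label{eq:slope}
|\Phi'|\le2r\Big(\frac1y+\frac\pi\Delta\Big)\le\frac{4r}y.
\end{equation}
On the interval $|z-a|\le y/\sqrt r$ we have $|\chi|^r\ge(1+1/r)^{-r}\ge1/e$, and $\Phi$ decreases by at least $4r\arctan(r^{-1/2})\ge\pi$. This interval therefore contains a point $z_*$ with $\Phi(z_*)=\pi(i-\frac12)+\frac16$ for some $1\le i\le n'$.

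Since $|\cos\Phi(z_*)|\le1/6<1/(2e)$, we can choose $|\xi|\le1$ so that \eqref{eq:phase} vanishes at $z_*$. Then $z_i^\xi=z_*$, and \eqref{eq:slope} gives $|z_i^\xi-z_i^0|\ge y/(24r)>2\tau$. This proves Lemma~\ref{lem:needle}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Upper bounds.}
Sample at the midpoints of $d$ equal subintervals of $[0,\pi]$ and copy the nearest column. By \eqref{eq:basic} the error is at most $2\epsilon+\pi l/(2d)$, which is at most $\tau$ for $d=\lceil3\pi l/(2\tau)\rceil$. The other upper bound is Theorem~\ref{thm:alg} with $K=2$, since $\tau/(\tau-2\epsilon)\le3$.

\smallskip
\noindent\textbf{From windows to lower bounds.}
Suppose that we have $N$ disjoint windows. Suppose that each comes with an admissible pair $\bP_0,\bP_\sigma$ whose spectra differ by at most $\epsilon$ outside the window and by more than $2\tau$ at a point $\sigma$ inside it.

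Put $\bH_0=\bP_0$. Let $\bH_\sigma$ equal $\bP_\sigma$ inside the window. Outside it, let $\bH_\sigma$ have the eigenvectors of $\bP_\sigma$ and the correspondingly ordered eigenvalues of $\bP_0$. Both inputs satisfy \eqref{eq:model}, and their columns agree outside the window.

Run an algorithm on both inputs with the same random seed. With probability at least $1/3$ both runs have error at most $\tau$. Their outputs then differ, so the run on $\bH_0$ requested a point of the window. If $\bP_0$ is the same for all windows, summing these probabilities gives $d\ge N/3$. For a nonadaptive algorithm the same bound holds even if $\bP_0$ varies, because the distribution of the requests does not depend on the input.

\smallskip
\noindent\textbf{A bound for all parameters.}
We use the parameters \eqref{eq:lbpar}, and note that $r\le9L$. If $l\ge r$, build $\phi$ as in \eqref{eq:phi} with $l'=\lfloor l/r\rfloor$ in place of $l$. Take $\bP_0=0$ and $\bP_\sigma=3\tau\phi^r\bI$, with window $|s-\sigma|<4/l'$. Outside this window $\|\bP_\sigma\|\le3\tau2^{-r}\le\epsilon$. There are at least $l'/4\ge l/(8r)$ disjoint windows of this form. If $l<r$, use $\bP_\sigma=3\tau\bI$ and the single window $[-1,1]$. In both cases
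\begin{equation}\label{eq:trivial}
\dna(\tau)\ge\dad(\tau)\ge l/(24r).
\end{equation}

\smallskip
\noindent\textbf{Counting the windows $W_\sigma$.}
Every subinterval of $[-1,1]$ of length $2\pi/l$ has angular length at least $2\pi/l$, so $u$ takes every value of $[0,1/8]$ on it. Fix such a value, and choose a solution $\sigma$ in the first $2\pi/l$ of each of $\lfloor2l/15\rfloor$ consecutive blocks of length $15/l$. If there is no block, choose any one solution. We obtain at least $l/15$ solutions, more than $8/l$ apart, so their windows are disjoint. Windows belonging to different values $u(\sigma)\in\Delta\mathbb{Z}$ are disjoint as well.

\smallskip
\noindent\textbf{Adaptive lower bound.}
Let $\nu=\lfloor\min\{n,\tau^{-1/2}\}/(40r)\rfloor$. If $\nu=0$, then $\min\{n^2,1/\tau\}<1600r^2$, and \eqref{eq:trivial} gives the claim. Otherwise take
\[
\mathcal{A}=\{0,\Delta,\dots,(\nu-1)\Delta\},\qquad \mathcal{B}=\{0,\nu\Delta,\dots,(\nu-1)\nu\Delta\}.
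\]
The hypotheses of Lemma~\ref{lem:needle} hold, because $\nu^2\Delta=200r\tau\nu^2\le1/8$, $n'=2r\nu\le n$ and $n'y=100r^2\nu\tau\le1/4$. The set $\mathcal{A}+\mathcal{B}$ has $\nu^2$ elements. So there are at least $l\nu^2/15$ disjoint windows with a common $\bP_0$, and
\[
\dad(\tau)\ge\frac{l\nu^2}{45}\ge\frac{c\,l}{r^2}\min\Big\{n^2,\frac1\tau\Big\}.
\]

\smallskip
\noindent\textbf{Nonadaptive lower bound.}
Assume $n\ge18L$, so that $n\ge2r$. If $1/\tau<400r^2$, the claim follows from \eqref{eq:trivial}. Otherwise $2ry\le1/4$, and Lemma~\ref{lem:needle} applies with $\mathcal{A}=\{a\}$ and $\mathcal{B}=\{0\}$ for each $a\in\Delta\mathbb{Z}\cap[0,1/8]$. There are at least $1/(8\Delta)$ such values, and each contributes at least $l/15$ disjoint windows. Hence $\dna(\tau)\ge l/(360\Delta)\ge c\,l/(r\tau)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
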